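\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}

\title{\bf The Sharp Perturbation Bound for Pseudoinverses\\ of Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wedin's theorem states that $\|A^\dag-B^\dag\|\le c\|A^\dag\|\|B^\dag\|\|A-B\|$ for matrices of equal rank, with
$c=(1+\sqrt5)/2$ in the spectral norm. In their analysis of inversion by randomized SVD, Ito and Jin assert that $c=1$
for positive semidefinite matrices. We show that the best constant for semidefinite matrices of equal rank is
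$\frac{21}{2}-3\sqrt{10}=1.013167\ldots$, with no restriction on the size of the perturbation. If the product
$\|A^\dag\|\|B^\dag\|$ is replaced by the square of its larger factor, the same constant works for arbitrary ranks and
all unitarily invariant norms. We also find the exact local Lipschitz constant of the pseudoinverse at every nonzero
singular symmetric matrix, and for general matrices we lower Wedin's constant for unitarily invariant norms from $3$ to
$(1+\sqrt5)/2$.
\end{abstract}

\section{Introduction}

The subject of this paper is the perturbation bound
\begin{equation}\label{eqn:prod}
  \|A^\dag-B^\dag\|\le c\,\|A^\dag\|\|B^\dag\|\|A-B\|,
\end{equation}
where $A,B\in\mathbb{R}^{n\times n}$ are symmetric positive semidefinite (PSD) matrices of the same rank, $A^\dag$ is
the Moore--Penrose pseudoinverse and $\|\cdot\|$ is the spectral norm. We also study its companion for arbitrary ranks
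and a unitarily invariant norm $\ui{\cdot}$,
\begin{equation}\label{eqn:max}
  \ui{A^\dag-B^\dag}\le c\,\max\{\|A^\dag\|,\|B^\dag\|\}^2\,\ui{A-B}.
\end{equation}

For invertible matrices, \eqref{eqn:prod} holds with $c=1$. For general matrices of equal rank, Wedin \cite{Wedin}
proved it with the golden ratio $\varphi=(1+\sqrt5)/2$. Many of the matrices that one pseudoinverts in practice are
Gram matrices, however. One example is the method of Ito and Jin \cite{ItoJin} for a linear inverse problem $Kx=y$.
It returns $K^*(\tilde K_k\tilde K_k^*)^\dag y$, where $\tilde K_k$ is a rank-$k$ randomized singular value
decomposition (RSVD) of $K$. Their Lemma 2.2 asserts that semidefiniteness improves Wedin's constant to $c=1$, with no
condition on the ranks. Its proof uses $A^\dag=\lim_{t\to0^+}(A+tI)^{-1}$, which fails for singular $A$, and the pair
$\diag(1,0)$, $\diag(1,t)$ shows that a rank condition is necessary. But the lemma is only applied to matrices of equal
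rank, and there it is plausible: it is true in rank one, in full rank, and in the Frobenius norm. This raises the
question: \emph{what is the best constant in \eqref{eqn:prod} for PSD matrices of equal rank?}

We prove in Theorem \ref{thm:main} that for every rank $k$ with $2\le k<n$ the answer is
\begin{equation*}
  \mu:=\tfrac{21}{2}-3\sqrt{10}=1.013167\ldots.
\end{equation*}
It is approached near the matrix $\diag(3,\,2+\sqrt{10},\,0)$. Thus the constant one is incorrect, although
semidefiniteness does remove almost 98\% of the gap between $\varphi$ and $1$. On the way we compute the local
Lipschitz constant of the pseudoinverse at any nonzero singular symmetric matrix (Theorem \ref{thm:local}). It is
determined by pairs of eigenvalues, and both $\mu$ and $\varphi$ are values of the same formula. We also show that
\eqref{eqn:max} holds with $c=\mu$ for PSD matrices in every unitarily invariant norm (Corollary \ref{cor:max}).

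The closest earlier results concern unstructured matrices. Wedin \cite{Wedin} established \eqref{eqn:prod} and
\eqref{eqn:max} with $c=\varphi$ in the spectral norm, and with $c=3$ when the two differences are measured in an
arbitrary unitarily invariant norm; see also Stewart's survey \cite{Stewart}. Cai, Xu and Li \cite{CaiXuLi} refined the
latter bounds. In the Frobenius norm the optimal constant is one \cite{SluisVeltkamp,MengZheng}, and further
refinements are given in \cite{LiChenVongLuo,Xu}. Apart from the assertion in \cite{ItoJin}, we know of no treatment of
the best constant for PSD matrices. Our tools are classical. Section \ref{sec:lip} factorizes a divided difference, as
is customary for operator Lipschitz functions \cite{AleksandrovPeller}. That method yields the maximum in
\eqref{eqn:max}, whereas the product in \eqref{eqn:prod} can be arbitrarily smaller. To obtain the product, we combine
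the idea of shorting a PSD matrix \cite{Anderson} with Gauss-type quadrature bounds \cite{GolubMeurant} and a secular
equation \cite{Golub}.

Section \ref{sec:prelim} collects matrix facts and the scalar inequality from which $\mu$ arises. Section
\ref{sec:lip} treats \eqref{eqn:max} and the local constant, and Section \ref{sec:prod} proves the main theorem. Section
\ref{sec:disc} gives an explicit example and returns to RSVD, and the appendix covers general matrices. We write $^*$
for the transpose, $(\cdot,\cdot)$ for the Euclidean inner product, $\mathcal{R}(A)$ for the range, and $A\preceq B$ if
$B-A$ is PSD. We put $P_A=AA^\dag$ and $N_A=I-P_A$. All matrices are real. The upper bounds extend to complex matrices
through the usual real representation, which repeats each singular value twice.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pseudoinverse and unitarily invariant norms}

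Let $A$ and $B$ be symmetric and $E=B-A$. Wedin's decomposition \cite{Wedin} reads
\begin{equation}\label{eqn:wedin}
  A^\dag-B^\dag=A^\dag EB^\dag-(A^\dag)^2EN_B-N_AE(B^\dag)^2 .
\end{equation}
Indeed, the three terms, with their signs, equal $A^\dag P_B-P_AB^\dag$, $A^\dag N_B$ and $-N_AB^\dag$. Note also that
$N_AEN_B=0$. We shall use that the pseudoinverse is continuous on matrices of fixed rank \cite{Stewart}, and the
following standard interpolation principle. A unitarily invariant norm is regarded as a function of the singular
values, so that $\ui{Z^*}=\ui{Z}$.

\begin{lemma}\label{lem:interp}
Let $\mathcal{L}:\mathbb{R}^{n\times m}\to\mathbb{R}^{m\times n}$ be linear, and let $\mathcal{L}^*$ be its adjoint for the
trace inner product. If both maps have norm at most $c$ with respect to the spectral norm, then
$\ui{\mathcal{L}(Z)}\le c\ui{Z}$ for every unitarily invariant norm.
\end{lemma}
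\begin{proof}
By duality, $\mathcal{L}$ has norm at most $c$ for the trace norm $\|\cdot\|_1$. The $j$th Ky Fan norm of $Z$ is
$\min\{\|Z_1\|_1+j\|Z_2\|:Z=Z_1+Z_2\}$, so the bound holds for all Ky Fan norms. The Fan dominance theorem gives the
claim. See \cite[Section IV.2]{Bhatia} for both facts.
\end{proof}

\subsection{A scalar inequality}

For $s\in(-1,1)$, let $J(s)$ be the set of $\gamma\in\mathbb{R}$ such that
\begin{equation}\label{eqn:gamma}
  s^2(s-\gamma)^2\le(1-\gamma^2)(1-s^2).
\end{equation}
Completing the square in $\gamma$ shows that
\begin{equation*}
  J(s)=[s^3-r(s),\,s^3+r(s)],\qquad r(s)=(1-s^2)\sqrt{1+s^2}.
\end{equation*}
We call a pair $(x,y)$ \emph{admissible} if $x,y\in(-1,1)$ and $J(x)\cap J(y)\neq\emptyset$.

\begin{lemma}\label{lem:adm}
For $x,y\in(-1,1)$, admissibility is equivalent to
\begin{equation}\label{eqn:pair}
  x^2y^2(x-y)^2\le(1-x^2)(1-y^2)\big(\sqrt{1+x^2}+\sqrt{1+y^2}\big)^2 .
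\end{equation}
It is also equivalent to the condition that, for all $w_1,w_2>0$ with $w_1+w_2\le1$,
\begin{equation}\label{eqn:weights}
  w_1w_2\,x^2y^2(x-y)^2\le(1-x^2)(1-y^2)(1+w_1x^2+w_2y^2).
\end{equation}
\end{lemma}
\begin{proof}
The right side of \eqref{eqn:pair} minus its left side equals $(r(x)+r(y))^2-(x^3-y^3)^2$, since both expand to
$2r(x)r(y)+2-x^2-y^2-x^4-y^4+2x^3y^3$. This proves the first equivalence. For the second, the Cauchy--Schwarz
inequality gives
\begin{equation*}
  \frac{1+w_1x^2+w_2y^2}{w_1w_2}\ge\frac{1+x^2}{w_2}+\frac{1+y^2}{w_1}\ge\big(\sqrt{1+x^2}+\sqrt{1+y^2}\big)^2,
\end{equation*}
with equality when $w_1+w_2=1$ and $w_1/w_2=\sqrt{1+y^2}/\sqrt{1+x^2}$.
\end{proof}

For a bounded set $\mathcal{H}\subset\mathbb{R}$, define
\begin{equation*}
  \Lambda(\mathcal{H})=\inf\big\{\lambda>0:\ (h/\sqrt\lambda,\,h'/\sqrt\lambda)\text{ is admissible for all }h,h'\in\mathcal{H}\big\}.
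\end{equation*}
This quantity is finite and monotone in $\mathcal{H}$, and $\Lambda(t\mathcal{H})=t^2\Lambda(\mathcal{H})$ for $t>0$.

\begin{lemma}\label{lem:values}
We have
\begin{equation*}
  \Lambda\big([-\tfrac{2\mu}{9},1]\big)=\Lambda\big(\{1,\tfrac{3}{2+\sqrt{10}}\}\big)=\mu
  \qquad\text{and}\qquad \Lambda([-1,1])=\Lambda(\{-1,1\})=\varphi .
\end{equation*}
Moreover, every pair of points in $[0,\mu^{-1/2}]$ is admissible.
\end{lemma}
\begin{proof}
Take $\gamma_0=5/(3\sqrt3)$ and write $u=\sqrt3\,s$. Then
\begin{equation*}
  27\big[s^2(s-\gamma_0)^2-(1-\gamma_0^2)(1-s^2)\big]=3u^4-10u^3+9u^2-2=(u-1)^2(3u^2-4u-2).
\end{equation*}
Hence $\gamma_0\in J(s)$ for all $s\in[s_-,s_+]$, where $s_\pm=(2\pm\sqrt{10})/(3\sqrt3)$. Since $s_+^2=1/\mu$ and
$s_-s_+=-2/9$, this interval is $\mu^{-1/2}[-2\mu/9,1]$. This proves the last assertion and the upper bound $\mu$.

For the lower bound, let $(x,y)=(s_+,1/\sqrt3)=\mu^{-1/2}(1,3/(2+\sqrt{10}))$. By the factorization, $\gamma_0$ is an
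endpoint of both $J(x)$ and $J(y)$. As $y^3<\gamma_0<0.98<x^3$, we get $x^3-y^3=r(x)+r(y)$, so equality holds in
\eqref{eqn:pair}. Replacing $(x,y)$ by $(tx,ty)\in(-1,1)^2$ with $t>1$ multiplies the left side of \eqref{eqn:pair} by
$t^6$ and the right side by less than $t^2$. Thus no $\lambda<\mu$ is allowed.

Similarly, $0\in J(s)$ if and only if $s^4+s^2\le1$, that is, $s^2\le1/\varphi$. Since $J(-s)=-J(s)$, the pair $(s,-s)$
is admissible exactly in this case.
\end{proof}

\section{Lipschitz estimates for symmetric matrices}\label{sec:lip}

We now show that $\Lambda$ is a Lipschitz constant for the pseudoinverse, and that it is locally exact.

\subsection{Upper bound}

The idea is to add a multiple of $N_AEN_B=0$ to \eqref{eqn:wedin} and regroup the terms.

\begin{theorem}\label{thm:lip}
Let $A$ and $B$ be symmetric, and let the bounded set $\mathcal{H}$ contain the nonzero eigenvalues of $A^\dag$ and
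$B^\dag$. Then $\ui{A^\dag-B^\dag}\le\Lambda(\mathcal{H})\ui{A-B}$ for every unitarily invariant norm.
\end{theorem}
\begin{proof}
Assume $A\neq B$, and take any $\lambda$ allowed in the definition of $\Lambda(\mathcal{H})$. Multiplying $A$ and $B$ by
$\sqrt\lambda$, we may assume $\lambda=1$. As $s$ runs over the nonzero eigenvalues of $A^\dag$ and $B^\dag$, the
intervals $J(s)$ intersect pairwise, so they have a common point $\gamma$. Since $0<|s|<1$, \eqref{eqn:gamma} forces
$|\gamma|<1$. Put $\tau=\sqrt{1-\gamma^2}$ and define the symmetric matrices
\begin{equation*}
  F_A=A^\dag-\gamma N_A,\qquad G_A=\tau^{-1}A^\dag(\gamma I-A^\dag),\qquad H_A=\tau N_A,
\end{equation*}
and likewise $F_B,G_B,H_B$. By \eqref{eqn:wedin} and $N_AEN_B=0$,
\begin{equation}\label{eqn:factor}
  A^\dag-B^\dag=\mathcal{L}(E),\qquad \mathcal{L}(Z):=F_AZF_B+G_AZH_B+H_AZG_B .
\end{equation}
The matrix $F_A^2+G_A^2+H_A^2$ acts as $\gamma^2+\tau^2=1$ on the kernel of $A$. On an eigenspace of $A^\dag$ with
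eigenvalue $s\ne0$ it acts as $s^2+\tau^{-2}s^2(s-\gamma)^2$, which is at most one by \eqref{eqn:gamma}. The same holds
for $B$. Therefore the outer factors in
\begin{equation*}
  \mathcal{L}(Z)=[F_A\ \ G_A\ \ H_A]\,\diag(Z,Z,Z)\,[F_B\ \ H_B\ \ G_B]^*
\end{equation*}
are contractions, and $\|\mathcal{L}(Z)\|\le\|Z\|$. Since $\mathcal{L}^*=\mathcal{L}$, Lemma \ref{lem:interp} applies.
\end{proof}

Lemma \ref{lem:values} now gives the following.

\begin{corollary}\label{cor:max}
For PSD matrices of any ranks, \eqref{eqn:max} holds with $c=\mu$ in every unitarily invariant norm. The same is true
for symmetric matrices if no eigenvalue of $A^\dag$ or $B^\dag$ lies below
$-\frac{2\mu}{9}\max\{\|A^\dag\|,\|B^\dag\|\}$.
\end{corollary}

\subsection{The local Lipschitz constant}

For a symmetric matrix $A\neq0$, let
\begin{equation*}
  \Lip(A)=\limsup_{B\to A}\frac{\|A^\dag-B^\dag\|}{\|A-B\|},
\end{equation*}
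where $B\ne A$ runs over the symmetric matrices with the same rank as $A$. This is the structured absolute condition
number of the pseudoinverse. It equals $\|A^{-1}\|^2$ if $A$ is invertible.

\begin{theorem}\label{thm:local}
Let $A\neq0$ be symmetric and singular, and let $\mathcal{H}_A$ be the set of nonzero eigenvalues of $A^\dag$. Then
$\Lip(A)=\Lambda(\mathcal{H}_A)$.
\end{theorem}
\begin{proof}
For the upper bound, repeat the preceding proof with $\lambda$ and $\gamma$ chosen for $\mathcal{H}_A$ alone. The
identity \eqref{eqn:factor} holds for every symmetric $B$, and $F_B,G_B,H_B$ tend to $F_A,G_A,H_A$ as $B\to A$ with
fixed rank. Hence $\Lip(A)\le\Lambda(\mathcal{H}_A)$.

For the converse, write $A=\diag(\hat A,0)$ with $\hat A$ invertible, and let $E=(E_{ij})_{i,j=1,2}$ be symmetric with
$E_{22}=0$. For small $t$, the matrix
\begin{equation*}
  B(t)=A+tE+t^2\diag\big(0,\,E_{21}(\hat A+tE_{11})^{-1}E_{12}\big)
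\end{equation*}
has the same rank as $A$, because its Schur complement vanishes. Letting $t\to0$ in \eqref{eqn:wedin} gives
\begin{equation*}
  \|D(E)\|\le\Lip(A)\|E\|,\qquad D(E):=A^\dag EA^\dag-(A^\dag)^2EN_A-N_AE(A^\dag)^2 .
\end{equation*}
The choice $E=P_A$ shows that $\Lip(A)\ge\|A^\dag\|^2$.

Now let $\lambda>\Lip(A)$, and rescale so that $\lambda=1$. Then $\mathcal{H}_A\subset(-1,1)$, and it remains to show
that any two distinct points $x,y\in\mathcal{H}_A$ form an admissible pair. We work on a three-dimensional invariant
subspace on which $A^\dag=\diag(x,y,0)$. Given weights as in Lemma \ref{lem:adm}, put $X=\diag(x,y)$,
$v=(\sqrt{w_1},\sqrt{w_2})^*$ and
\begin{equation*}
  E=I-\begin{pmatrix}v\\1\end{pmatrix}\begin{pmatrix}v\\1\end{pmatrix}^{\!*},\qquad\text{so that}\qquad
  I-D(E)=\begin{pmatrix}I-X^2+Xvv^*X&-X^2v\\-v^*X^2&1\end{pmatrix}.
\end{equation*}
The last diagonal entry of $E$ is zero and $\|E\|=1$. Thus $\|D(E)\|<1$, and $I-D(E)$ has positive determinant.
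Taking the Schur complement of the last entry, we find that this determinant is
\begin{equation*}
  (1-x^2)(1+w_1x^2)(1-y^2)(1+w_2y^2)-w_1w_2x^2y^2(1-xy)^2 .
\end{equation*}
By the identity
\begin{equation}\label{eqn:xy}
  (1-xy)^2=(1-x^2)(1-y^2)+(x-y)^2,
\end{equation}
it equals the right side of \eqref{eqn:weights} minus the left side. So $(x,y)$ is admissible.
\end{proof}

\begin{remark}
Suppose that $A$ is singular and has two distinct nonzero eigenvalues. Then $\Lip(A)>\|A^\dag\|^2$, since the right
side of \eqref{eqn:pair} tends to zero as $|x|\to1$. Hence \eqref{eqn:prod} with $c=1$ fails in every neighborhood of
every such PSD matrix.
\end{remark}

\section{The sharp product bound}\label{sec:prod}

We now prove that finite perturbations are no worse in \eqref{eqn:prod} than infinitesimal ones. The matrix inequality
will be reduced to an inequality for three moments of a measure, which we establish first.

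\subsection{A moment inequality}

Fix numbers $a,b,L$ with $1<b<a+1$ and $0<L\le ab$. For $t\ge a$ we then have $L\le bt<t^2+t$. Consider finitely
supported nonnegative measures $\rho$ on $[a,\infty)$ that satisfy
\begin{equation}\label{eqn:constraints}
  \int t^2\,d\rho\le1\qquad\text{and}\qquad\int\frac{bt}{t+1-b}\,d\rho\le1 .
\end{equation}
For such a measure, define $m_j=\int Lt^j(t^2+t-L)^{-1}d\rho$ and
\begin{equation}\label{eqn:D}
  \mathcal{D}(\rho)=(1-m_1)(1+m_1+m_2-Lm_0)-(L+1)(m_0m_2-m_1^2).
\end{equation}
Note that $m_1+m_2-Lm_0=L|\rho|$, where $|\rho|$ is the total mass.

\begin{lemma}\label{lem:two}
Assume \eqref{eqn:constraints}. If $\rho$ has at most one atom, or if $\rho$ has two atoms and $L\le ab/\mu$, then
$\mathcal{D}(\rho)\ge0$.
\end{lemma}
\begin{proof}
From $L\le bt$ we get $L/(t^2+t-L)\le b/(t+1-b)$, and so $m_1\le1$. This settles the case of at most one atom, where
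$m_0m_2=m_1^2$.

Let $\rho$ have masses $\rho_1,\rho_2>0$ at $a_1<a_2$, and put
\begin{equation*}
  d_i=a_i+1,\qquad e_i=a_i\rho_i,\qquad \kappa=1+e_1+e_2,\qquad \Delta=a_2-a_1 .
\end{equation*}
We replace the masses by the zeros $b_1,b_2$ of the secular function
\begin{equation}\label{eqn:secular}
  \chi(y)=1-\frac{e_1y}{d_1-y}-\frac{e_2y}{d_2-y}=\kappa\,\frac{(b_1-y)(b_2-y)}{(d_1-y)(d_2-y)} .
\end{equation}
It decreases from $1$ to $-\infty$ on $[0,d_1)$, and from $+\infty$ to $-\infty$ on $(d_1,d_2)$. Since $b<d_1$ and
$\chi(b)\ge0$ by \eqref{eqn:constraints}, we have $b\le b_1<d_1<b_2<d_2$. Set
\begin{equation*}
  w_i=d_i-b_i>0,\qquad p_i=a_ib_i\ge ab,\qquad x_i=\sqrt{L/p_i}\in(0,\mu^{-1/2}],
\end{equation*}
and abbreviate
\begin{equation*}
  S=1+w_1x_1^2+w_2x_2^2,\quad \Pi=(1-x_1^2)(1-x_2^2),\quad \eta=(x_1-x_2)^2,\quad
  \omega=w_1w_2x_1^2x_2^2,\quad \zeta=\omega/L .
\end{equation*}
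Comparing coefficients in the numerators of \eqref{eqn:secular} gives
\begin{equation}\label{eqn:vieta}
  \kappa b_1b_2=d_1d_2,\qquad \kappa(b_1+b_2)=d_1(1+e_2)+d_2(1+e_1).
\end{equation}
It follows that $\kappa(w_1+w_2)=d_1e_1+d_2e_2=\kappa-1+\int t^2d\rho\le\kappa$. Thus $w_1+w_2\le1$, and Lemmas
\ref{lem:adm} and \ref{lem:values} yield
\begin{equation}\label{eqn:first}
  S\Pi\ge\omega\eta .
\end{equation}

Next we express the three parts of \eqref{eqn:D} in the new variables. First, evaluate \eqref{eqn:secular} at $y=1$.
By \eqref{eqn:vieta} and $d_i(b_i-1)=p_i-w_i$, this gives $1-|\rho|=(1-w_1/p_1)(1-w_2/p_2)$, that is,
\begin{equation}\label{eqn:part1}
  1+L|\rho|=S-\zeta .
\end{equation}
Second, let $\Gamma=(a_1d_1-L)(a_2d_2-L)>0$. Then
\begin{equation*}
  \Gamma(1-m_1)=\kappa L^2-\big[a_1d_1(1+e_2)+a_2d_2(1+e_1)\big]L+a_1a_2d_1d_2 .
\end{equation*}
The constant term is $\kappa p_1p_2$. The bracket is $\kappa(p_1+p_2-w_1w_2)$, as one sees by inserting
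\eqref{eqn:vieta} into
\begin{equation*}
  p_1+p_2-w_1w_2=(d_1+d_2-1)(b_1+b_2)-d_1d_2-b_1b_2 .
\end{equation*}
Therefore
\begin{equation}\label{eqn:part2}
  \Gamma(1-m_1)=\kappa\big[(p_1-L)(p_2-L)+Lw_1w_2\big]=\kappa p_1p_2(\Pi+\zeta).
\end{equation}
Third, the residues in \eqref{eqn:secular} give $d_1e_1\Delta=\kappa w_1(\Delta-w_2)$ and
$d_2e_2\Delta=\kappa w_2(\Delta+w_1)$. Multiplying these identities, we obtain
\begin{equation*}
  \Gamma(m_0m_2-m_1^2)=L^2\rho_1\rho_2\Delta^2=\kappa\omega(\Delta+w_1)(\Delta-w_2).
\end{equation*}
By the arithmetic-geometric mean inequality,
\begin{equation*}
  (\Delta+w_1)(\Delta-w_2)=(a_2-a_1)(b_2-b_1)-w_1w_2\le(\sqrt{p_2}-\sqrt{p_1})^2-w_1w_2=\frac{p_1p_2}{L}(\eta-\zeta).
\end{equation*}
Since $(L+1)\omega/L=\omega+\zeta$, we deduce
\begin{equation}\label{eqn:part3}
  (L+1)\Gamma(m_0m_2-m_1^2)\le\kappa p_1p_2(\omega+\zeta)(\eta-\zeta).
\end{equation}

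Together, \eqref{eqn:part1}, \eqref{eqn:part2} and \eqref{eqn:part3} give
\begin{equation*}
  \frac{\Gamma\,\mathcal{D}(\rho)}{\kappa p_1p_2}\ge(S-\zeta)(\Pi+\zeta)-(\omega+\zeta)(\eta-\zeta)
  =(S\Pi-\omega\eta)+\zeta(S+\omega-\Pi-\eta).
\end{equation*}
The first term is nonnegative by \eqref{eqn:first}. So is the second, because $\Pi+\eta=(1-x_1x_2)^2\le1\le S$ by
\eqref{eqn:xy}.
\end{proof}

\begin{remark}
The term $S\Pi-\omega\eta$ is the determinant from the proof of Theorem \ref{thm:local}. In the variables
$x_i=\sqrt{L/(a_ib_i)}$, the finite size of the perturbation only adds a nonnegative correction to it.
\end{remark}

To pass to general measures we use two classical quadrature rules \cite[Chapter 6]{GolubMeurant}. Let $\sigma$ be a
finitely supported nonnegative measure on $[a,\infty)$ with at least three atoms. Its two-point Gauss rule $\sigma'$ is
a positive measure with two atoms in $[a,\infty)$. It reproduces the moments of $\sigma$ up to order three, and
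$\int f\,d\sigma'\le\int f\,d\sigma$ whenever $f^{(4)}\ge0$ on $[a,\infty)$. The two-point Gauss--Radau rule with fixed
node $a$ is also a positive measure with two atoms in $[a,\infty)$. It reproduces the moments up to order two, and
satisfies the same inequality whenever $f'''\ge0$ on $[a,\infty)$.

\begin{prop}\label{prop:moment}
If $L\le ab/\mu$ and $\rho$ satisfies \eqref{eqn:constraints}, then $\mathcal{D}(\rho)\ge0$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:two}, we may assume that $\rho$ has at least three atoms. Let $d\sigma=L(t^2+t-L)^{-1}d\rho$. Then
$\mathcal{D}(\rho)$ depends only on the moments of $\sigma$ up to order two. The constraints \eqref{eqn:constraints}
read $\int f_i\,d\sigma\le L$ for $i=1,2$, where
\begin{equation*}
  f_1(t)=t^2(t^2+t-L),\qquad f_2(t)=\frac{bt(t^2+t-L)}{t+1-b}=(\text{quadratic in }t)+\frac{c_0}{t+1-b}
\end{equation*}
for a constant $c_0$. Both $f_1'''$ and $f_1^{(4)}$ are positive on $[a,\infty)$. If $c_0\ge0$, then $f_2^{(4)}\ge0$
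there, and we replace $\sigma$ by its Gauss rule. If $c_0<0$, then $f_2'''>0$, and we use the Gauss--Radau rule. In
either case $\mathcal{D}$ is unchanged and both constraints are preserved. Lemma \ref{lem:two} applies to the new
measure.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $A,B\in\mathbb{R}^{n\times n}$ be PSD matrices of the same rank $k\ge1$. Then
\begin{equation*}
  \|A^\dag-B^\dag\|\le\Big(\frac{21}{2}-3\sqrt{10}\Big)\|A^\dag\|\|B^\dag\|\|A-B\| .
\end{equation*}
The constant is best possible for every $k$ and $n$ with $2\le k<n$. For $k=1$ and $k=n$ the best constant is one.
\end{theorem}
\begin{proof}
We may assume $A\ne B$ and, by homogeneity, $\|A-B\|=1$. As $A$ and $B$ can be exchanged, it suffices to bound the
largest eigenvalue of $A^\dag-B^\dag$. If $\|B^\dag\|\ge1$, then
$A^\dag-B^\dag\preceq A^\dag\preceq\|A^\dag\|\|B^\dag\|I$ and we are done. Otherwise put $a=\|A^\dag\|^{-1}$ and fix any
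$b$ with $1<b<\|B^\dag\|^{-1}$. The numbers $a$ and $\|B^\dag\|^{-1}$ are the $k$th largest eigenvalues of $A$ and
$B$, so Weyl's inequality gives $b<a+1$. With $L=ab/\mu$, we shall prove
\begin{equation}\label{eqn:goal}
  A^\dag-B^\dag\preceq L^{-1}I .
\end{equation}
The bound then follows by letting $b$ increase to $\|B^\dag\|^{-1}$.

\smallskip
\emph{Step 1: constraints on the angles between the ranges.}
Let $\hat A$ and $T$ be the restrictions of $A$ and $P_AN_BP_A$ to $\mathcal{X}=\mathcal{R}(A)$. Then $\hat A\succeq aI$,
and $(p,Tp)=\|N_Bp\|^2$ for $p\in\mathcal{X}$. We claim that
\begin{equation}\label{eqn:T}
  T\preceq\hat A^{-2}\qquad\text{and}\qquad T\preceq b^{-1}\big(I-(b-1)\hat A^{-1}\big).
\end{equation}
The first inequality follows from $\|N_BA\|=\|N_B(A-B)\|\le1$.

For the second, let $U=I-(A+I)^{-1}$. This matrix vanishes on $\mathcal{X}^\perp$, and its restriction $\hat U$ to
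$\mathcal{X}$ has inverse $I+\hat A^{-1}$. From $B\preceq A+I$ we get $B^{1/2}(A+I)^{-1}B^{1/2}\preceq I$. Multiplying by
$(B^\dag)^{1/2}$ on both sides gives
\begin{equation}\label{eqn:short}
  P_B-P_BUP_B\preceq B^\dag\preceq b^{-1}P_B .
\end{equation}
So the map $M=P_B\hat U^{1/2}:\mathcal{X}\to\mathcal{R}(B)$ satisfies $MM^*\succeq(1-b^{-1})I$. The two spaces have the
same dimension, and hence also $M^*M\succeq(1-b^{-1})I$. Since $M^*M=\hat U^{1/2}(I-T)\hat U^{1/2}$, we obtain
$I-T\succeq(1-b^{-1})(I+\hat A^{-1})$, which is the second inequality in \eqref{eqn:T}.

\smallskip
\emph{Step 2: a condition that is linear in $T$.}
By \eqref{eqn:short}, inequality \eqref{eqn:goal} holds if
\begin{equation*}
  A^\dag+P_BUP_B\preceq\Theta:=L^{-1}I+P_B .
\end{equation*}
The left side is $ZZ^*$, where $Z=[\hat A^{-1/2}\ \ P_B\hat U^{1/2}]:\mathcal{X}\times\mathcal{X}\to\mathbb{R}^n$. So this
condition is equivalent to $Z^*\Theta^{-1}Z\preceq I$. Write a general element of $\mathcal{X}\times\mathcal{X}$ as
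$(\hat A^{1/2}p,\,\hat U^{-1/2}(q-p))$. Its image under $Z$ is $N_Bp+P_Bq$, and $\Theta^{-1}=LN_B+\frac{L}{L+1}P_B$.
It therefore suffices to show that, for all $p,q\in\mathcal{X}$,
\begin{equation}\label{eqn:linear}
  L(p,Tp)-\tfrac{L}{L+1}(q,Tq)\le Q(p,q):=(p,\hat Ap)+\big(q-p,(I+\hat A^{-1})(q-p)\big)-\tfrac{L}{L+1}\|q\|^2 .
\end{equation}
In an orthonormal eigenbasis of $\hat A$, the form $Q$ is a direct sum of binary forms. The one belonging to an
eigenvalue $t\ge a$ has the matrix
\begin{equation*}
  \Phi(t)=\begin{pmatrix}t+1+\frac1t&-1-\frac1t\\[2pt]-1-\frac1t&\frac1t+\frac1{L+1}\end{pmatrix},\qquad
  \det\Phi(t)=\frac{t^2+t-L}{(L+1)t}>0 .
\end{equation*}
Thus $Q$ is positive definite. In particular, \eqref{eqn:linear} holds if $Tp=0$.

\smallskip
\emph{Step 3: reduction to rank one.}
Fix $p,q$ with $Tp\neq0$, and let $z=Tp/(p,Tp)^{1/2}$. Then $(z,p)^2=(p,Tp)$, and $zz^*\preceq T$ by the
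Cauchy--Schwarz inequality. Hence the left side of \eqref{eqn:linear} is at most $\xi^*C\xi$, where
\begin{equation*}
  \xi=\big((z,p),(z,q)\big)^*\in\mathbb{R}^2,\qquad C=\diag\big(L,-\tfrac{L}{L+1}\big).
\end{equation*}
Let $\rho=\sum_iz_i^2\delta_{t_i}$, where $t_i$ are the eigenvalues of $\hat A$ and $z_i$ are the coordinates of $z$ in
the eigenbasis. For a positive definite $Y$, the relation $zz^*\preceq Y$ means $(z,Y^{-1}z)\le1$. Both right sides in
\eqref{eqn:T} are positive definite, so $\rho$ satisfies \eqref{eqn:constraints}.

\smallskip
\emph{Step 4: a determinant of order two.}
The minimum of $Q$ for a prescribed value of $\xi$ is $\xi^*G^{-1}\xi$, where $G$ is the positive definite matrix
\begin{equation*}
  G=\int\Phi(t)^{-1}d\rho=\frac{L+1}{L}\begin{pmatrix}m_0+\frac{m_1}{L+1}&m_0+m_1\\[2pt]m_0+m_1&m_0+m_1+m_2\end{pmatrix}.
\end{equation*}
It remains to show that $G^{-1}-C\succeq0$. The second diagonal entry of this matrix is positive, so it is enough that
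$\det(I-GC)\ge0$. Direct expansion gives
\begin{equation*}
  \det(I-GC)=\big(1-m_1-(L+1)m_0\big)(1+m_0+m_1+m_2)+(L+1)(m_0+m_1)^2=\mathcal{D}(\rho),
\end{equation*}
which is nonnegative by Proposition \ref{prop:moment}. This proves \eqref{eqn:linear}, and hence \eqref{eqn:goal}.

\smallskip
\emph{Step 5: sharpness.}
Let $2\le k<n$, and let $A$ be a PSD matrix of rank $k$ whose distinct nonzero eigenvalues are $3$ and $2+\sqrt{10}$.
By Theorem \ref{thm:local} and Lemma \ref{lem:values}, $\Lip(A)=\mu\|A^\dag\|^2$. Symmetric matrices $B$ of rank $k$
close to $A$ are PSD, and $\|B^\dag\|\to\|A^\dag\|$ as $B\to A$. So no constant below $\mu$ is possible.

If $k=1$, then $\rho$ has a single atom, and by Lemma \ref{lem:two} the argument above works with $L=ab$. If $k=n$, use
$A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. In both cases the constant one is attained when $A$ is an orthogonal projection
and $B=2A$.
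\end{proof}

\begin{remark}
Step 5 also shows that the constant in Corollary \ref{cor:max} is best possible in the spectral norm.
\end{remark}

\section{An example and discussions}\label{sec:disc}

\subsection{An explicit pair}

The constant one already fails for matrices with small rational entries. Let
\begin{equation*}
  A=\diag(4,9,0),\qquad B=A+I-\tfrac{2}{87}vv^*,\qquad v=(5,5,6)^* .
\end{equation*}
The eigenvalues of $B-A$ are $1$, $1$ and $-85/87$, so $\|A-B\|=1$. The kernel of $B$ is spanned by $(2,1,12)^*$, and
its other eigenvalues are the two positive roots of $87t^2-1220t+3725$. Thus both matrices are PSD of rank two.
Moreover $B^\dag=P_B(A+I)^{-1}P_B$, so the first inequality in \eqref{eqn:short} is an equality. One finds
\begin{equation*}
  \|A^\dag\|\|B^\dag\|\|A-B\|\approx0.055647,\qquad \|A^\dag-B^\dag\|\approx0.056115,
\end{equation*}
a ratio of about $1.0084$. For a quick check, the Rayleigh quotient of $A^\dag-B^\dag$ at $(16,-1,9)^*$ exceeds $0.0561$.

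\subsection{Truncated RSVD}

Let $K_k$ be the rank-$k$ truncated SVD of $K$, and let $\tilde K_k$ be any approximation of rank $k$. Denote their
smallest positive singular values by $\sigma_k$ and $\tilde\sigma_k$. The truncated SVD solution and the
range-preserving approximation of \cite{ItoJin} are $x_k=K^*\xi_k$ and $\tilde x_k=K^*\tilde\xi_k$, with the dual
variables $\xi_k=(K_kK_k^*)^\dag y$ and $\tilde\xi_k=(\tilde K_k\tilde K_k^*)^\dag y$. Theorem \ref{thm:main} gives
\begin{equation*}
  \|\xi_k-\tilde\xi_k\|\le\frac{\mu}{\sigma_k^2\tilde\sigma_k^2}\,\|K_kK_k^*-\tilde K_k\tilde K_k^*\|\,\|y\|,
\end{equation*}
with no assumption on the accuracy of $\tilde K_k$. Every PSD matrix is a Gram matrix, so for $k\ge2$ the constant is
optimal over all $K$, $\tilde K_k$ and $y$. We do not claim that it is optimal for the special approximations produced
by RSVD.

The proofs of Theorems 4.1 and 4.2 in \cite{ItoJin} use \eqref{eqn:wedin} without its last two terms. The conclusion of
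the first theorem is unaffected. Indeed, there $\tilde K_k=\tilde P_kK$ for an orthogonal projection $\tilde P_k$, so
that $\tilde x_k=\tilde K_k^\dag y$. If $x^\dag=K^*w$ and $y=Kx^\dag+e$, then
\begin{equation*}
  x^\dag-\tilde x_k=(I-\tilde K_k^\dag\tilde K_k)(K-\tilde K_k)^*w-\tilde K_k^\dag e .
\end{equation*}
This yields the usual projection estimate $\|x^\dag-\tilde x_k\|\le\|K-\tilde K_k\|\|w\|+\|e\|/\tilde\sigma_k$, which
implies the bound stated there. The second theorem bounds $\|x_k-\tilde x_k\|$ by a multiple of $\|x_k\|$, and it needs
an additional residual term. If the ranges of $K_k$ and $\tilde K_k$ differ, there are data $y$ with $x_k=0$ and
$\tilde x_k\ne0$.

\section{Conclusion}

The optimal constant in Wedin's spectral norm bound for PSD matrices of equal rank is $\mu=\frac{21}{2}-3\sqrt{10}$.
It is determined by infinitesimal perturbations of a matrix of order three, and it remains valid for perturbations of
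any size. The same constant works in \eqref{eqn:max} for every unitarily invariant norm. We do not know whether the
product bound for PSD matrices also holds with $\mu$ in every unitarily invariant norm. By Theorem \ref{thm:main} and
the appendix, the best constant for that statement lies in $[\mu,\varphi]$.

\appendix
\section{General matrices}

Without any structure, Wedin's spectral constant turns out to be valid in all unitarily invariant norms.

\begin{prop}
For all $A,B\in\mathbb{R}^{n\times m}$ and every unitarily invariant norm, \eqref{eqn:max} holds with $c=\varphi$. If
the ranks agree, then $\ui{A^\dag-B^\dag}\le\varphi\|A^\dag\|\|B^\dag\|\,\ui{A-B}$. In neither statement does a smaller
constant work for all sizes and all such norms.
\end{prop}
\begin{proof}
For the first bound, apply Theorem \ref{thm:lip} and Lemma \ref{lem:values} to
$\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ and
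$\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$, in the Ky Fan norms of even order. This dilation repeats
each nonzero singular value of $A-B$ and of $A^\dag-B^\dag$ twice, so the Fan dominance theorem gives the claim.

Now let the ranks agree, and put $R_A=A^\dag A$ and $R_B=B^\dag B$. Reflecting corresponding principal vectors into
each other gives symmetric orthogonal matrices $W$ and $V$ with $WP_AW=P_B$ and $VR_AV=R_B$. With $E=B-A$, we have
\begin{equation*}
  P_AN_B=WP_BN_AW=W(N_AEB^\dag)^*W,\qquad (I-R_A)R_B=-V\big(A^\dag E(I-R_B)\big)^*V .
\end{equation*}
Inserting these into $A^\dag-B^\dag=A^\dag EB^\dag+A^\dag P_AN_B-(I-R_A)R_BB^\dag$ gives $A^\dag-B^\dag=\mathcal{L}(E)$,
where
\begin{equation*}
  \mathcal{L}(Z)=A^\dag ZB^\dag+A^\dag W(N_AZB^\dag)^*W+V\big(A^\dag Z(I-R_B)\big)^*VB^\dag .
\end{equation*}
Label a block by its left and right projections. The three terms depend only on the blocks $(P_A,R_B)$, $(N_A,R_B)$
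and $(P_A,I-R_B)$ of $Z$. They take values in the blocks $(R_A,P_B)$, $(R_A,N_B)$ and $(I-R_A,P_B)$, respectively. Each
term has the form $XZY$ or $XZ^*Y$ with $\|X\|\|Y\|\le\|A^\dag\|\|B^\dag\|$, and so does its adjoint. Hence both
$\mathcal{L}$ and $\mathcal{L}^*$ map a contraction to a $2\times2$ block matrix with one zero block and three blocks of
norm at most $\|A^\dag\|\|B^\dag\|$. As in Wedin's spectral norm argument, such a matrix has norm at most
$\varphi\|A^\dag\|\|B^\dag\|$, because $\left\|\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)\right\|=\varphi$.
Lemma \ref{lem:interp} proves the second bound.

Finally, $\Lip(\diag(1,-1,0))=\varphi$ by Theorem \ref{thm:local} and Lemma \ref{lem:values}, which shows sharpness.
\end{proof}

\end{document}
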